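# Two-Sided Bandit Learning in Matching Markets with Strategic Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

When both sides of a matching market learn their preferences, the players can reach the player-optimal stable matching with $O(\log T)$ regret, provided the arms accept their best candidates or follow a prescribed protocol. We ask what remains of this guarantee when each arm maximizes its own total reward. Convergence is lost: with $N$ players, no algorithm can promise every player her optimal stable arm more than a $1/(N-1)$ fraction of the time. A constant fraction of the *payoff*, however, survives in every market. We give a communication-free algorithm under which standard learning rules form an $O(\log T)$-equilibrium for the arms, and every player earns any fixed fraction below $1/4$ of her optimal stable utility, up to $O(\log T)$ regret. No algorithm, even a centralized one, can guarantee more than $2/3$ for all market sizes. If the players' preferences are random and the arms' are arbitrary, our expected fraction rises to $1-O(N^{-1/2})$.

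## 1 INTRODUCTION

The Gale-Shapley (GS) algorithm gives every proposer her best stable partner [Gale and Shapley, 1962]. The stakes can be large. In a uniformly random market with $N$ participants per side, a proposer gets roughly her $(\log N)$-th choice in the best stable matching and her $(N/\log N)$-th in the worst [Pittel, 1989]. The literature on matching bandits studies whether this outcome is still reachable when preferences must be learned from noisy rewards.

Zhang and Fang [2024] posed the question for two-sided learning, where the proposing players and the receiving arms both start uninformed. Their answer is positive if the arms either collaborate or satisfy a "rational condition", under which a well-informed arm accepts its best current candidate. They left strategic arms as an open direction.

That condition describes a myopic arm. An arm that looks ahead may reject a good candidate so that she displaces a better one elsewhere, who then proposes to it. This costs the arm a few rounds and pays for the rest of the horizon. Simulating arm-proposing GS removes the incentive, but it leaves every player with her worst stable arm. Ignoring the arms also removes it, but this guarantees a player only a $1/N$ fraction of her optimal stable utility.

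In this work, we show that the best achievable fraction is a constant, independent of the size of the market. The reason is a structural fact. *For every player there is one other player whose absence makes every stable matching at least as good for her as her original optimal stable arm.* Suppose, then, that each player sits out with probability $1/2$ and the rest run arm-proposing GS. No arm gains by lying, and each player gets her optimal stable arm, or a better one, with probability at least $1/4$.

We turn this into a learning algorithm, Sit-Out Sweep. It needs no communication, no observation of other matches, and no knowledge of $T$ or of the gaps. Under it, the rational condition is an equilibrium: an arm that knows the entire market gains only $O(\log T)$ by any deviation (Theorem 1). For random player preferences, a small sit-out probability suffices and almost nothing is lost (Theorem 2).

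As an extension, we let the players coordinate privately. The guarantee then holds in every approximate equilibrium (Theorem 3). Even coordinated players cannot secure more than $2/3$, and they cannot reach their exact optimal arms noticeably more often than round-robin play does (Theorem 4).

### 1.1 RELATED WORK

Das and Kamenica [2005] introduced matching bandits, and Liu et al. [2020] formalized stable regret. Table 1 lists the closest results on two-sided learning. Each assumes or prescribes how the arms behave. Incentive analyses in this area concern deviations by players [Liu et al., 2021, Sankararaman et al., 2021, Kong and Li, 2024]. Shah et al. [2025] show that one side can steer trial-and-error learning toward its preferred stable matching. We know of no earlier constant-fraction guarantee against strategic arms in general markets.

**Table 1: Two-sided learning results. A fraction of 1 means the full optimal stable utility.**

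| | Arms | Fraction | Regret |
|---|---|---|---|
| Zhang and Fang [2024] | rational with known gap ratio, or prescribed | 1 | $O(K\log T/\Delta^2)$ |
| Pagare and Ghosh [2024] | prescribed | 1 | polynomial; logarithmic with a blackboard |
| Basu [2025] | prescribed, shared flags | pessimal benchmark | $O(K\log T/\Delta^2)$, refined gap |
| Athanasopoulos et al. [2026] | rewards seen by a platform | 1 | logarithmic |
| Chen et al. [2026] | prescribed | 1 | $O(K^4\log T/\Delta^2)$ |
| Theorem 1 | strategic | any constant $<1/4$ | $O(K\log T/\Delta^2+NK^2\log T)$ |
| Theorem 4 | strategic | any constant $>2/3$ | sublinear is impossible |

In static markets, no stable mechanism is strategy-proof for both sides [Roth, 1982], and receivers can manipulate GS just by reordering their lists [Teo et al., 2001]. The work closest to our aim is Kannan et al. [2015]. They obtain approximate optimality for one side and approximate truthfulness for the other, but need large capacities. Our markets are one-to-one. We take the idea of measuring a fraction of the optimal stable utility from Lin et al. [2024], who use it for markets with ties.

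Sitting out is inspired by Ashlagi et al. [2017], who show that a slight imbalance nearly collapses the set of stable matchings of a *random* market. Our Lemma 2 is a worst-case counterpart. Theorem 2 uses the vacant-arm argument of Immorlica and Mahdian [2005], and Lemma 3 adapts the proof of the blocking lemma in Gale and Sotomayor [1985]. Arm-proposing GS has been used in bandit learning by Kong and Li [2024] and Hosseini et al. [2024].

## 2 MODEL

There are $N$ players and $K$ arms, with $2\le N\le K$, and a horizon $T\ge4$. Player $j$ has utility $u_{jk}\in[0,1]$ for arm $k$, and arm $k$ has utility $u^a_{kj}\in[0,1]$ for player $j$. The utilities are initially unknown and induce strict rankings $\succ_j$ and $\succ_k$. Being unmatched, written $\emptyset$, ranks last and has utility $0$. Let $\Delta>0$ be the smallest difference between two utilities of the same participant, on either side.

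In each round, every player pulls one arm or stays idle. An arm with candidates must accept exactly one of them. The matched player and arm receive independent 1-subgaussian rewards whose means are their utilities. This is the model of Zhang and Fang [2024] with an explicit idle action.

**Local Feedback.** A player sees only whether she was accepted and her own reward. An arm sees only its candidates and its own reward. The players know $K$ and share a clock.

**Committed Players.** As in previous work, the players follow a common algorithm. The arms know this algorithm and may respond in any way.

### 2.1 REGRET

A matching is stable if no player and arm prefer each other to their partners. Let $\overline m_j$ and $\underline m_j$ be the best and worst arms of player $j$ over all stable matchings, and let $U_j(T)$ be her expected total reward. For $\alpha,\beta\in[0,1]$, define

$$\overline R_j^{\alpha}(T)=\alpha T u_{j\overline m_j}-U_j(T),\qquad \underline R_j^{\beta}(T)=\beta T u_{j\underline m_j}-U_j(T).$$

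The cases $\alpha=1$ and $\beta=1$ are the usual player-optimal and player-pessimal stable regrets.

### 2.2 ARMS' STRATEGIES

**Definition 1** (Rational Condition). *Let $R\ge16$. An arm's strategy is $R$-rational if the following holds with probability at least $1-4NK/T$, in every market and whatever the others do. In every round in which the arm has at least $R\log T/\Delta^2$ samples of each player, it accepts its truly best candidate.*

This is a probabilistic form of the condition of Zhang and Fang [2024]. By the subgaussian tail bound, it holds with $R=16$ for the empirical leader and for UCB with bonus $2\sqrt{\log T/n}$. It holds with $R=64$ for Thompson sampling from $\mathcal N(\hat u,1/n)$. Here $\hat u$ and $n$ are a candidate's empirical mean and sample count.

**Definition 2** (Equilibrium). *The arms' strategies form an $\varepsilon$-equilibrium in a market if no arm can raise its expected total reward by more than $\varepsilon$ by changing its own strategy. The deviation may depend on the market.*

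**Definition 3** (Secured Fractions). *Fix $N$ and $K$. An algorithm secures $(\alpha,\beta)$ if there are arm strategies, depending on $T$ but not on the market, with two properties in every market:*

- *they form an $o(T)$-equilibrium;*
- *every player has $\overline R_j^\alpha(T)\le o(T)$ and $\underline R_j^\beta(T)\le o(T)$.*

*It secures $\alpha$ if it secures $(\alpha,0)$, or equivalently $(\alpha,\alpha)$.*

## 3 SIT-OUT SWEEP ALGORITHM

### 3.1 CHALLENGES AND SOLUTIONS

The first challenge is that the benchmark depends on the arms' preferences, which the arms can misrepresent. We therefore give the arms their own optimal stable matching, but in a market from which some players have withdrawn. Withdrawal is decided by private coins, so no arm can influence it.

The second challenge is that arms cannot propose, and any message sent through collisions passes through an arm that may distort it. Our players send no messages. They visit the arms in turn and treat each acceptance as an offer.

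The third challenge is that an arm can go back on an offer, or delay one until the market has no time to react. Two rules address this. Within an epoch, a player never lowers her standard, even if the arm that raised it later rejects her. The visits also continue throughout the epoch, so the other arms can always react. We show that withdrawn or late offers then help an arm only briefly.

### 3.2 SIT-OUT SWEEP

Algorithm 1 takes a participation probability $p\in(0,1)$ and an overhead $\gamma\in(0,1/2]$. Time is divided into cycles of $C=\lceil 2K/\gamma\rceil$ rounds, and epoch $e$ has $2^e$ cycles. A player is idle whenever no pull is specified.

**Algorithm 1** Sit-Out Sweep (for a player $j$)

```
 1: for epoch e = 0, 1, 2, ... do
 2:     Rank the arms by empirical mean; keep this ranking for the epoch
        # unsampled arms have mean 0; ties are broken by index
 3:     Active ← 1 with probability p, otherwise 0;  Hold ← ∅
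 4:     for each of the 2^e cycles do
            # Exploration: K rounds
 5:         In each round, pull a uniformly random arm
            # Sweep: K rounds
 6:         for k = 1, ..., K do
 7:             if Active = 1 and k is ranked at least as high as Hold then
 8:                 Pull arm k; if accepted, Hold ← k
            # Exploitation: C − 2K rounds
 9:         In each round, pull Hold if Hold ≠ ∅
```

For a set $S$ of players, let $\nu_S$ be the arm-optimal stable matching of the market formed by $S$ and all $K$ arms. Once preferences are learned, the sweeps converge to $\nu_S$, where $S$ is the active set. Define

$$s_j(p)=\Pr\big[j\in S\text{ and }\nu_S(j)\succeq_j\overline m_j\big],$$

where $S$ contains each player independently with probability $p$. The arm $\overline m_j$ always refers to the full market.

**Example 1.** *Consider players $f,g,b$ and arms $a_0,a_1,a_2$:*

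$$\begin{aligned}
f&:a_0\succ a_1\succ a_2, & a_0&:g\succ f\succ b,\\
g&:a_1\succ a_0\succ a_2, & a_1&:f\succ g\succ b,\\
b&:a_0\succ a_2\succ a_1, & a_2&:b\succ f\succ g.
\end{aligned}$$

*Player-proposing GS gives $f$ and $g$ their first choices. If $a_0$ accepts $b$ over $f$, however, then $f$ displaces $g$ at $a_1$, and $a_0$ obtains its favorite $g$.*

*Under Algorithm 1, arms $a_0$ and $a_1$ get their favorites when $f$ and $g$ are both active. When only one of the two is active, she gets her first choice. Hence $s_f(1/2)=s_g(1/2)=1/4$.*

### 3.3 REGRET ANALYSIS

Call a player *demoted* by a matching if she prefers her optimal stable arm to her partner in it. Let $c_j$ be the least number of players demoted by a stable matching of the full market that demotes $j$. Set $c_j=\infty$ if there is no such matching.

**Theorem 1.** *Suppose every player runs Algorithm 1 and every arm uses an $R$-rational strategy. There is a quantity*

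$$\varepsilon_T=O\Big(\frac K\gamma\Big(\frac R{\Delta^2}+NK\Big)\log T\Big),$$

*with an absolute implied constant, such that in every market:*

*(a) The arms' strategies form an $\varepsilon_T$-equilibrium.*

*(b) Every player $j$ has $\overline R_j^{\alpha_j}(T)\le\varepsilon_T$ and $\underline R_j^{\beta}(T)\le\varepsilon_T$, where $\alpha_j=(1-\gamma)s_j(p)$ and $\beta=(1-\gamma)p$.*

*(c) $s_j(p)\ge p-p^{c_j}\ge p(1-p)$.*

*In particular, every $\alpha<1/4$ can be secured. So can every $(\alpha,\beta)$ with $\alpha<\beta(1-\beta)$.*

*Proof Sketch.* Appendices A and B give the full proof, which has three steps.

- The players demoted by a stable matching of a submarket are exactly those demoted by some stable matching of the full market. Such sets are closed under intersection, and none is a singleton. So $j$ can be demoted only when a fixed set of $c_j\ge2$ players is entirely active.
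- Holds only improve, so they change in at most $NK$ cycles per epoch, whatever the arms do.
- After learning, in any cycle without a change, a deviating arm gets nobody better than its partner in $\nu_S$. If no arm deviates, the matching is exactly $\nu_S$. □

Part (c) also has a static consequence. Drawing $S$ with $p=1/2$ and returning $\nu_S$ is strategy-proof for the arms, for every outcome of the coins. It gives each player an arm at least as good as $\overline m_j$ with probability at least $1/4$.

The worst case comes from two players locked together, as in Example 1. Such locks are rare when the players' preferences contain some randomness. Call a random ranking *$\kappa$-diffuse* if it is drawn from the top down, choosing each next arm among the remaining ones with probability proportional to a fixed weight in $[1,\kappa]$. Each player may have her own weights. Uniform rankings are 1-diffuse.

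**Theorem 2.** *Fix arbitrary preferences for the arms, and let the players' rankings be independent and $\kappa$-diffuse, with $\kappa<N$. For $p=1-\sqrt{\kappa/N}$, every player satisfies*

$$\mathbb E[s_j(p)]\ge1-2\sqrt{\kappa/N}.$$

The proof is in Appendix C. The equilibrium guarantee of Theorem 1 still holds in each realized market.

## 4 EXTENDING TO COORDINATED PLAYERS

Theorem 1 shows that rational play is an equilibrium, but it does not rule out other equilibria. In this section, the players share a private channel and act as one decision maker. They still do not see the arms' rewards.

### 4.1 PLAYERS' STRATEGIES

Let $L=\lfloor\gamma T/(2K^3)\rfloor$. If $L=0$, the players stay idle. Otherwise they run Algorithm 2, whose first three phases take at most $2K^3L\le\gamma T$ rounds.

**Algorithm 2** Sealed Sit-Out (for all players)

```
1: Match every player with every arm L times in round-robin order.
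   Each player ranks the arms by these samples.
2: For each arm in turn, for N rounds, all players not yet accepted
   by it in this phase pull it. The order of acceptance is its report.
3: For each arm and each pair of players, the one reported higher
   pulls that arm alone for L rounds.
4: Include each player in S independently with probability p.
   Until the end, play the arm-optimal stable matching of S
   for the rankings from Phases 1 and 2.
```

An arm learns nothing about the others before reporting, and it has no choices afterwards. Phase 3 makes every false report strictly costly, a device familiar from virtual implementation [Abreu and Matsushima, 1992].

### 4.2 REGRET ANALYSIS

**Theorem 3.** *Under Algorithm 2, reporting the empirical ranking from Phase 1 is within $O(K^4/(\gamma\Delta^2))$ of a best response to any strategies of the other arms. In every market and every $\varepsilon$-equilibrium, each player satisfies*

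$$\overline R_j^{\alpha_j}(T)\le O\Big(\frac{K^4}{\gamma\Delta}\Big(\varepsilon+\frac{K^4}{\gamma\Delta^2}\Big)\Big),\qquad \alpha_j=(1-\gamma)s_j(p).$$

### 4.3 LIMITS OF ALL ALGORITHMS

**Theorem 4.** *The following statements hold for every algorithm, including coordinated ones.*

*(a) Let $N=K=2d+1$ with $d\ge1$. If the algorithm secures $(\alpha,\beta)$, then for every $\lambda\in(0,1)$,*

$$\alpha\le\Big(2+\frac1{\lambda d}\Big)(1-\beta)+\lambda.$$

*(b) Let $N=K\ge3$ and $\delta>0$. Suppose market-independent arm strategies form an $o(T)$-equilibrium in every market. Then in some market, some player $j$ is matched with $\overline m_j$ for an expected fraction of rounds whose limit inferior is at most $1/(N-1)+\delta$.*

Taking $\beta=\alpha$ in (a) gives $\alpha\le9/10$ for three players (with $\lambda=1/2$), and $\alpha\le2/3+d^{-1/2}$ in general (with $\lambda=d^{-1/2}$). So sublinear player-optimal regret is impossible with strategic arms.

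Taking $\beta=1$ gives $\alpha=0$. To secure any part of the optimal utility, the players must therefore give up part of the pessimal one, as sitting out does. For fixed $\beta$ and growing $d$, the supremum of the fractions $\alpha$ that can be secured lies between $\beta(1-\beta)$ and $2(1-\beta)+o(1)$.

Round-robin play already achieves $1/N$ in (b). Theorem 1 escapes this bound because players sometimes receive arms *better* than their optimal stable arms. Theorems 3 and 4 are proved in Appendix D.

## 5 CONCLUSION

With strategic arms, a learning market cannot be made to converge to the player-optimal stable matching. Each player can nevertheless keep a constant fraction of its value in every market, and nearly all of it under diffuse preferences. No communication is needed, and ordinary bandit rules are an approximate equilibrium for the arms.

We have not determined the best worst-case constant, which lies in $[1/4,2/3]$. Our equilibria concern one deviating arm at a time, and the players are assumed to follow the algorithm. Coalitions of arms, and incentives for players to sit out, remain open.

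## A GALE-SHAPLEY WITH ABSENT PLAYERS

We write $\sigma(x)$ for the partner of a player or arm $x$ in a matching $\sigma$. Since $N\le K$, every stable matching matches all players present. We use three classical facts.

- **(F1)** GS, run one proposal at a time in any order, returns a stable matching that gives every proposer her best stable partner [Gale and Shapley, 1962, McVitie and Wilson, 1971].
- **(F2)** Giving each player the better of her arms in two stable matchings yields a stable matching [Knuth, 1976, credited to Conway].
- **(F3)** In arm-proposing GS, no arm obtains a better partner by misreporting its ranking [Dubins and Freedman, 1981, Roth, 1982].

Let $\mu$ be the player-optimal stable matching of the full market, so $\mu(j)=\overline m_j$.

**Lemma 1.** *Let $\sigma$ be stable in the market with player set $S$, and let $X=\{i\in S:\mu(i)\succ_i\sigma(i)\}$. Then $\sigma(X)=\mu(X)$. The matching $\sigma'$ that follows $\sigma$ on $X$ and $\mu$ on all other players is stable in the full market.*

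*Proof.* Take $i\in X$ and $k=\mu(i)$. Since $(i,k)$ does not block $\sigma$, the player $i'=\sigma(k)$ exists and $i'\succ_k i$. Since $(i',k)$ does not block $\mu$, we have $\mu(i')\succ_{i'}k$, so $i'\in X$. Thus $i\mapsto\sigma(\mu(i))$ is an injection from $X$ to $X$, and hence a bijection. It follows that $\sigma(X)=\mu(X)$, that $\sigma'$ is a matching, and that $\sigma'(k)\succeq_k\mu(k)$ for every arm $k$.

Suppose $(i,k)$ blocks $\sigma'$. If $i\notin X$, this pair also blocks $\mu$, so $i\in X$. Then $k\succ_i\sigma(i)$, and stability of $\sigma$ gives $i'=\sigma(k)\succ_k i$.

If $i'\in X$, then $\sigma'(k)=i'$. Otherwise $k\succeq_{i'}\mu(i')$, and stability of $\mu$ gives $\mu(k)\succeq_k i'$. In both cases $\sigma'(k)\succeq_k i'\succ_k i$, a contradiction. □

**Lemma 2.** *Let $j\in S$, and let $\sigma$ be stable in the market with player set $S$. Then $\sigma(j)\succeq_j\underline m_j$. If $c_j=\infty$, then $\sigma(j)\succeq_j\overline m_j$. If $c_j<\infty$, there is a set $X_j\ni j$ of size $c_j\ge2$, depending only on $j$ and the full market, such that $\sigma(j)\succeq_j\overline m_j$ unless $X_j\subseteq S$.*

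*Proof.* Take $X$ and $\sigma'$ from Lemma 1. If $j\notin X$, then $\sigma(j)\succeq_j\overline m_j$. If $j\in X$, then $\sigma(j)=\sigma'(j)$ is a stable arm of $j$ in the full market, and $c_j<\infty$. This proves the first two claims.

Consider the sets of players demoted by the stable matchings of the full market. By (F2), they are closed under intersection. If $c_j<\infty$, those containing $j$ therefore have a least member $X_j$, of size $c_j$. By Lemma 1 applied to the full market, demoted players permute their optimal arms, so $X_j\ne\{j\}$.

Finally, $X$ is the set demoted by $\sigma'$. Hence $j\in X$ implies $X_j\subseteq X\subseteq S$. □

## B REGRET PROOF

Fix an epoch with active set $S$, and write $\nu=\nu_S$. Let $H_i$ be the current hold of player $i$. A cycle is *quiet* if no hold changes during it. Each change strictly improves a hold in its owner's fixed ranking, so an epoch has at most $NK$ cycles that are not quiet.

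An arm is *accurate* in the epoch if it always accepts its truly best candidate. Lemmas 3 and 4 assume that the players' rankings for the epoch are correct.

**Lemma 3.** *Suppose all arms other than $k$ are accurate. In a quiet cycle, every player $j$ with $H_j=k$ satisfies $\nu(k)\succeq_k j$.*

*Proof.* Suppose instead that $H_j=k$ and $j\succ_k\nu(k)$. Set $\sigma(k)=j$. For $k'\ne k$, let $\sigma(k')$ be the player accepted by $k'$ in this cycle's sweep, if there is one. The cycle is quiet, so $\sigma(k')$ holds $k'$. In particular, $\sigma$ is injective.

Let $Y=\{i\in S:\nu(i)\succ_i H_i\}$. We use two observations.

1. If $\sigma(k')\succ_{k'}\nu(k')$, then $\sigma(k')\in Y$. Otherwise this pair would block $\nu$.
2. If $i\in S$, $k'\ne k$ and $k'\succ_i H_i$, then $\sigma(k')\succ_{k'}i$. Indeed, $i$ pulls $k'$ in the sweep. She is rejected because the cycle is quiet, and $k'$ is accurate.

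Every $k'\in\nu(Y)$ satisfies $\sigma(k')\succ_{k'}\nu(k')$. This is observation 2 when $k'\ne k$, and our supposition when $k'=k$. By observation 1 and injectivity, $\sigma$ maps $\nu(Y)$ onto $Y$. Observation 1 also gives $j\in Y$, so $k\in\nu(Y)$.

Run arm-proposing GS on $S$, one offer at a time, and consider the last offer made by any arm in $\nu(Y)$. It goes from $\nu(i)$ to some $i\in Y$. Write $i=\sigma(k')$ with $k'\in\nu(Y)$, so that $H_i=k'\ne\nu(i)$.

Arm $k'$ prefers $i$ to $\nu(k')$. It was therefore rejected by $i$ before making its own final offer, which came earlier than the offer under consideration. So when the offer from $\nu(i)$ arrives, $i$ is keeping an offer from some arm $k''\succ_i k'$, and she now rejects it. Hence $i\succ_{k''}\nu(k'')$.

We have $k''\notin\nu(Y)$, since otherwise $k''$ would make a later offer. In particular, $k''\ne k$. Observation 2 now gives

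$$\sigma(k'')\succ_{k''}i\succ_{k''}\nu(k''),$$

so $\sigma(k'')\in Y=\sigma(\nu(Y))$ by observation 1. Injectivity gives $k''\in\nu(Y)$, a contradiction. □

**Lemma 4.** *If all arms are accurate, then $H_i=\nu(i)$ for every $i\in S$ in every quiet cycle.*

*Proof.* We first show that $\nu(i)\succeq_i H_i$ throughout the epoch. At a first violation, some arm $k\succ_i\nu(i)$ accepts $i$ in a sweep. Stability gives $\nu(k)\succ_k i$. The hold of player $\nu(k)$ is no better than $k$, so she is also a candidate. This contradicts accuracy.

Now consider a quiet cycle, and let $k=\nu(i)$. Player $i$ is a candidate for $k$ in the sweep, so the accepted player $i'$ satisfies $i'\succeq_k i$ and $H_{i'}=k$. Lemma 3 gives $i\succeq_k i'$. Thus $i'=i$. □

Let $n_*=\lceil R\log T/\Delta^2\rceil$. An epoch is *late* if at least $6n_*$ cycles precede it.

**Lemma 5.** *Whatever strategies the arms use, the following holds with probability at least $1-7NK^2/T$. In every late epoch, all players' rankings are correct and all $R$-rational arms are accurate.*

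*Proof.* In an exploration round, a given player is the only candidate of a given arm with probability

$$\frac1K\Big(1-\frac1K\Big)^{N-1}\ge\frac1{3K}.$$

These events are independent across rounds and do not depend on the arms. Their expected number in $6n_*$ cycles is at least $2n_*$. By the Chernoff bound, fewer than $n_*$ occur with probability at most $\exp(-n_*/4)\le T^{-4}$. So, except with probability $NK/T^4$, every pair has $n_*$ samples before any late epoch.

The mean of a player's first $n$ rewards from an arm errs by at least $2\sqrt{\log T/n}$ with probability at most $2T^{-2}$. A union bound over all pairs and all $n\le T$ costs $2NK/T$. Outside that event, the error is below $\Delta/2$ whenever $n\ge n_*$, so the rankings are correct.

Finally, the events excluded by Definition 1 have total probability at most $4NK^2/T$. □

*Proof of Theorem 1.* Part (c) follows from Lemma 2, since $\Pr[j\in S]=p$ and $\Pr[X_j\subseteq S]=p^{c_j}$.

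Call a round *regular* if it belongs to a complete quiet cycle of a late epoch. The epochs that are not late contain at most $12n_*$ cycles, and there are at most $\log_2T$ epochs. So at most $C(12n_*+NK\log_2T+1)$ rounds are not regular. Put

$$Z=C(12n_*+NK\log_2T+1)+7NK^2.$$

*Part (a).* Fix an arm $k$, and let $S(t)$ be the active set in round $t$. Define $w_t$ as follows.

- In an exploration round, $w_t$ is the utility to $k$ of its best candidate, or $0$ if it has none.
- In the sweep round for $k$, and in an exploitation round, $w_t$ is the utility to $k$ of $\nu_{S(t)}(k)$.
- In any other sweep round, $w_t=0$.

The value $W=\mathbb E\sum_t w_t$ depends only on the market and the players' coins. It is the same for all arm strategies.

Let $k$ use any strategy while the other arms remain rational, and assume the event of Lemma 5. In a regular sweep or exploitation round, any player accepted by $k$ holds $k$. By Lemma 3, her utility to $k$ is at most $w_t$. The same bound is immediate in exploration rounds. Expected rewards equal expected utilities, which lie in $[0,1]$, so $k$ earns at most $W+Z$.

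If $k$ is rational too, then on the event of Lemma 5 its utility equals $w_t$ in every regular round, by accuracy and Lemma 4. It then earns at least $W-Z$. A deviation therefore gains at most $2Z$.

*Part (b).* There are at least $(1-\gamma)T-C$ exploitation rounds. On the event of Lemma 5, each regular one realizes $\nu_{S(t)}$, by Lemma 4. Setting $\nu_S(j)=\emptyset$ for $j\notin S$, we obtain

$$U_j(T)\ge(1-\gamma)T\,\mathbb E[u_{j\nu_S(j)}]-C-Z.$$

The expectation is at least $s_j(p)u_{j\overline m_j}$ by definition, and at least $p\,u_{j\underline m_j}$ by Lemma 2. Thus $\varepsilon_T=2Z$ works in (a) and (b).

For the final claims, take $p=1/2$, or $p$ slightly above $\beta$, and then take $\gamma$ small. □

## C RANDOM PREFERENCES

*Proof of Theorem 2.* Fix $S\ni j$. Run player-proposing GS on $S$, drawing each entry of a ranking only when it is needed. Call the result $\mu_S$, and let $k=\mu_S(j)$. Exactly $V=K-|S|$ arms are vacant, and none of them has received a proposal.

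Continuing this run with the absent players would produce $\mu$, by (F1). Players only move down their lists, so $k\succeq_j\overline m_j$. It therefore suffices to bound the probability that $\nu_S(j)\ne k$.

Remove $j$ from $k$ and let her continue down her list. Run GS until someone proposes to $k$ or to a vacant arm. We claim that if $\nu_S(j)\ne k$, this proposal goes to $k$.

First, no player ever moves past her arm in $\nu_S$. This holds at the start, because $\mu_S$ is player-optimal and $\nu_S(j)\ne k$. At a first violation, arm $\nu_S(i)$ rejects $i$ in favor of some $i'$ who has not passed her own arm in $\nu_S$. Then $(i',\nu_S(i))$ blocks $\nu_S$, which is impossible. In particular, nobody exhausts her list, so the continuation does end with a proposal to $k$ or to a vacant arm.

Second, Lemma 1 applied within $S$ shows that $\mu_S$ and $\nu_S$ have the same vacant arms. By stability, every player ranks those arms below her arm in $\nu_S$. None of them receives a proposal, which proves the claim.

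At every step of the continuation, all $V$ vacant arms remain undrawn for the proposer. Given that her next draw is $k$ or a vacant arm, it is $k$ with probability at most $\kappa/(\kappa+V)$. Hence

$$\Pr[\nu_S(j)\ne k\mid S]\le\frac\kappa{1+V}.$$

Given $j\in S$, the number $V$ is at least the number of absent players, which is binomial with parameters $N-1$ and $1-p$. Thus $\mathbb E[1/(1+V)\mid j\in S]\le1/((1-p)N)$, and

$$\mathbb E[s_j(p)]\ge p-\frac{\kappa}{(1-p)N}=1-2\sqrt{\kappa/N}.\qquad\square$$

## D OMITTED PROOFS IN SECTION 4

*Proof of Theorem 3.* If $L=0$, then $T<2K^3/\gamma$ and the bounds are trivial. Otherwise $T/L\le4K^3/\gamma$. A participant's empirical ranking from Phase 1 is wrong with probability at most $\delta=2K\exp(-L\Delta^2/8)$. Since $e^{-x}\le1/x$,

$$\delta T\le\frac{64K^4}{\gamma\Delta^2}.$$

An arm's strategy affects neither the other reports, nor the players' rankings, nor $S$. Fix all of these. Compared with the true ranking, a false report loses at least $L\Delta$ in Phase 3. By (F3), it gains nothing in Phase 4. The arm has no choices in Phase 1 and earns at most $N$ in Phase 2.

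Suppose the strategy of arm $k$ reports falsely with probability $\pi_k$. Switching to its empirical ranking then gains at least

$$L\Delta\pi_k-N-\delta T.$$

Since $\pi_k\ge0$, this proves the first claim. In an $\varepsilon$-equilibrium, it gives $\pi_k\le(\varepsilon+N+\delta T)/(L\Delta)$.

If all rankings and reports are correct, Phase 4 plays $\nu_S$ for at least $(1-\gamma)T$ rounds. Therefore

$$\overline R_j^{\alpha_j}(T)\le T\Big(N\delta+\sum_k\pi_k\Big)\le N\delta T+\frac{4K^4}{\gamma\Delta}(\varepsilon+N+\delta T).\qquad\square$$

*Proof of Theorem 4.* Each part uses a finite family of markets that differ only in the utilities of one arm, $a_0$. We specify nominal utilities, which may contain ties, together with some rankings. The actual utilities are strict, lie in $[0,1]$, are within $\eta$ of the nominal ones, and respect the stated rankings. Anything unspecified is fixed arbitrarily.

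Rewards are deterministic, and we choose the utilities of $a_0$ to be distinct across the whole family. Its first reward therefore tells it the market.

For markets $M$ and $M'$ in the family, consider the following deviation. Arm $a_0$ runs its equilibrium strategy, but if its first reward reveals $M$, it feeds that strategy the rewards of $M'$ from then on, including the first. Play in $M$ is then distributed exactly as equilibrium play in $M'$. This deviation needs no initial knowledge of the market and changes nothing in the rest of the family.

Let $x^M(j,k)$ be the expected fraction of rounds in which $j$ and $k$ are matched in $M$. For a set $A$ of players, put $x^M(A)=\sum_{j\in A}x^M(j,a_0)$. Pass to convergent subsequences, first as $T\to\infty$ and then as $\eta\to0$. In the limit, the equilibrium and regret inequalities hold exactly for the nominal utilities. In particular, if $a_0$ has nominal utility $1$ on $A$ and $0$ elsewhere in $M$, then

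$$x^M(A)\ge x^{M'}(A)\quad\text{for every }M'.\tag{1}$$

*Part (a).* The players are $b$, $f_1,\dots,f_d$ and $g_1,\dots,g_d$. The arms are $a_0,\dots,a_d$ and $d$ spare arms. The players' nonzero nominal utilities are:

- $b$ values $a_0$ at $1$;
- $f_i$ values $a_0$ at $1$ and $a_i$ at $\lambda$;
- $g_i$ values both $a_i$ and $a_0$ at $1$, and ranks $a_i$ first.

For $i\ge1$, arm $a_i$ ranks $f_i$ first and $g_i$ second.

In market $M_i$, for $0\le i\le d$, arm $a_0$ has nominal utility $1$ on

$$A_i=\{b\}\cup\{g_1,\dots,g_i\}\cup\{f_1,\dots,f_{i-1}\}$$

and $0$ elsewhere. If $i\ge1$, it ranks $g_i$ first. In market $M_i'$, for $1\le i\le d$, it has nominal utility $1$ on $g_i$ and $0$ elsewhere, and it ranks $f_i$ second.

Write $x^i=x^{M_i}$ and $v_i=x^i(A_i)$. In $M_0$, player $b$ and arm $a_0$ rank each other first, so the pessimal guarantee gives $v_0\ge\beta$. Inequality (1) gives $v_1\ge v_0$, and

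$$v_{i+1}\ge x^i(A_{i+1})\ge v_i+x^i(f_i,a_0)\qquad(1\le i<d).$$

Also $v_d+x^d(f_d,a_0)\le1$. Summing gives $\sum_{i=1}^d x^i(f_i,a_0)\le1-\beta$. Fix $i\ge1$ with $x^i(f_i,a_0)\le(1-\beta)/d$.

In $M_i$, arm $a_i$ ranks $f_i$ first and $a_0$ ranks $g_i$ first. Every stable matching therefore gives $f_i$ an arm at least as good as $a_i$, and $g_i$ one at least as good as $a_0$. Their pessimal guarantees imply

$$x^i(f_i,a_0)+\lambda x^i(f_i,a_i)\ge\beta\lambda,\qquad x^i(g_i,a_0)+x^i(g_i,a_i)\ge\beta.$$

Since $x^i(f_i,a_i)+x^i(g_i,a_i)\le1$, we get

$$x^i(g_i,a_0)\ge2\beta-1-\frac{1-\beta}{\lambda d}.$$

By (1), the same lower bound holds for $x^{M_i'}(g_i,a_0)$.

Now run player-proposing GS in $M_i'$. Player $f_i$ starts at $a_0$ and can be displaced only by $g_i$. Player $g_i$ starts at $a_i$ and can be displaced only by $f_i$. Neither ever moves, so $a_0$ is the optimal stable arm of $f_i$. Her optimal guarantee gives

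$$\alpha\le x^{M_i'}(f_i,a_0)+\lambda\le1-x^{M_i'}(g_i,a_0)+\lambda\le\Big(2+\frac1{\lambda d}\Big)(1-\beta)+\lambda.$$

*Part (b).* Let $m=N-1$. The players are $b,f_1,\dots,f_m$, and the arms are $a_0,\dots,a_m$. The players' lists begin

$$b:a_0\succ a_m,\qquad f_1:a_0\succ a_1,\qquad f_i:a_{i-1}\succ a_0\succ a_i\quad(2\le i\le m).$$

For $1\le i<m$, arm $a_i$ ranks $f_i$ first and $f_{i+1}$ second.

In market $M_i$, for $1\le i\le m$, the list of $a_0$ begins $f_m\succ\dots\succ f_i\succ b$. Its nominal utility is $1$ on $A_i=\{f_{i+1},\dots,f_m\}$ and $0$ elsewhere.

In player-proposing GS on $M_i$, arm $a_0$ keeps $b$ while rejecting $f_1,\dots,f_{i-1}$ in turn. Each rejected $f_l$ displaces $f_{l+1}$ from $a_l$. Then $a_0$ accepts $f_i$, and $b$ moves to the vacant arm $a_m$. So $a_0$ is the optimal stable arm of $f_i$ in $M_i$.

With $v_i=x^{M_i}(A_i)$, inequality (1) gives

$$v_i\ge v_{i+1}+x^{M_{i+1}}(f_{i+1},a_0)\qquad(1\le i<m).$$

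Since $v_m=0$ and $v_1+x^{M_1}(f_1,a_0)\le1$, we conclude that

$$\sum_{i=1}^m x^{M_i}(f_i,a_0)\le1.$$

If (b) failed, every term would be at least $1/m+\delta$, a contradiction. □
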